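# Unweighted Adversarial Routing at High Accuracy: Linear-Programming Hardness and Exponential Stalling of Saddle-Point ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karabag, Fridovich-Keil, and Topcu analyzed the asymptotic convergence of the saddle-point alternating direction method of multipliers (SP-ADMM) and tested it on a zero-sum routing game whose only input is a directed graph. We prove two limits on how fast this game can be solved. First, solving it to high accuracy is as hard as solving bounded linear programs with integer data to high accuracy, under a nearly-linear-time reduction. The graph has no weights or capacities, and both players have the same strategy set. Second, we construct graphs with $N=40L+63$ edges on which SP-ADMM stays a constant distance from every saddle point for $2^{\Omega(N)}$ iterations. This holds for all penalty parameters of at least $1/L$, from the primal starting point of those experiments and zero multipliers. For fixed penalties, it follows that the worst-case gap of the average of $K$ iterates is $\Theta(1/K)$, and that $O(\log K)$ edges suffice to attain this order.

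## I. Introduction

Decomposition methods replace a large saddle-point problem with many small ones and a projection for each player. Network problems look especially favorable for them. A separable convex cost can be minimized over flows to high accuracy in almost-linear time [2]. On network linear programs with small integer data, certain first-order methods converge linearly with polynomial constants [3], [4]. We ask whether either fact survives the addition of an adversary.

We study the routing game of [1, Sec. VI-B]. Let $G$ be a strongly connected directed graph with $N$ edges. Let $P\subset\mathbb R^N$ be the set of its stationary edge distributions, that is, the nonnegative circulations whose entries sum to one. The game is

$$\min_{x_a\in P}\ \max_{x_b\in P}\ \Phi(x_a,x_b),\qquad \Phi(x_a,x_b)=\sum_{i=1}^N x_{a,i}(x_{a,i}+x_{b,i}).\tag{1}$$

Every block has the same objective in two scalar variables, and the minimizer's problem is strongly convex with condition number one. The experiments in [1] also require a density of at least $0.1$ at state 1. On every graph that we construct, each point of $P$ has density $1/9$ there, so this requirement holds automatically.

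The paper [1] reports gaps of about $10^{-6}$ or less on random graphs and raises the question of non-asymptotic guarantees. We contribute three results.

1. The game (1) encodes any bounded linear feasibility problem with integer data, with a polylogarithmic increase in size and a polynomial loss in accuracy (Proposition 2). Any fast high-accuracy method for (1) is therefore a fast method for such linear programs. The same graphs work for the bilinear payoff $x_a^\top x_b$.
2. From the starting point in Section IV, SP-ADMM can need exponentially many iterations to approach a saddle point (Proposition 3). This bound is unconditional and covers every fixed pair of penalties.
3. For fixed penalties and that starting point, the usual $O(1/K)$ bound for averaged iterates is tight. Its exponent cannot be improved even by allowing a factor polynomial in $N$ (Corollary 1).

## II. Related Work

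*Hardness of structured problems:* Itai [5] reduced linear programming to two-commodity flow. The closest result to ours is that of Ding, Kyng, and Zhang [6], who made this reduction nearly linear and stable under approximation. Their instances store the data in capacities, and the two flows are coupled through constraints. The game (1) has no numerical data, and its feasible set is a product of two identical polytopes. We adopt the notion of reduction in [6] and the binary expansion of coefficients in [5], [6]. We also use the familiar device of enforcing equations by maximizing a sum of packing constraints; see [7] for the hardness of packing programs.

*Routing with an adversary:* Malicious flow in congestion models was studied in [8], [9]. General-sum network congestion games with many players are CLS-complete even with linear latencies [10]. In contrast, (1) is a convex problem, and the question is its polynomial complexity. The elementary piece of our constructions is the Wheatstone bridge, known in routing as the Braess network [11].

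*Rates for splitting methods:* The Douglas–Rachford form of ADMM [12] and the $O(1/K)$ ergodic analysis [13] are standard, and we use both. Worst-case examples for ADMM appear in [14], [15], where the horizon enters through numerical coefficients. For linear programs, total unimodularity and small integer data exclude such ill-conditioning: the methods in [3], [4] then need $\mathrm{poly}(N,\log(1/\epsilon))$ iterations. Proposition 3 shows that SP-ADMM has no such guarantee over unweighted flow polytopes.

## III. Notation and Preliminaries for the Routing Game

### A. Notation

The subscripts $a$ and $b$ refer to the minimizer and the maximizer. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. For $z\in P\times P$, let

$$\operatorname{gap}(z)=\max_{u\in P}\Phi(z_a,u)-\min_{u\in P}\Phi(u,z_b).$$

### B. Networks

A *network* is an acyclic directed graph with a source $s$, a sink $t$, and a conductance $g_e>0$ on each edge, in which every edge lies on an $s$–$t$ path. It is *unweighted* if every $g_e=1$. It has *depth* $d$ if every $s$–$t$ path has $d$ edges. A flow is a nonnegative combination of $s$–$t$ paths.

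The *load* of a path under a flow $x$ is the sum of $x_e/g_e$ over its edges. For $\kappa\in[0,1]$ and flows of a common fixed value, define

$$\langle x,x'\rangle=\sum_e \frac{x_ex'_e}{g_e},\qquad \Phi_\kappa(x,x')=\kappa\langle x,x\rangle+\langle x,x'\rangle,\qquad F(x)=\max_{x'}\Phi_\kappa(x,x').$$

A flow $x$ is *$\epsilon$-optimal* if $F(x)\le\min F+\epsilon$.

The *closure* of an unweighted network of depth 9 is obtained by merging $s$ and $t$ into state 1. Every cycle of the closure has nine edges and visits state 1. Hence $P$ is the set of flows of value $1/9$, and $\Phi=\Phi_1$.

### C. Resistors

A *resistor* of conductance $g$ is an unweighted network with a flow of value $g$ under which every path has load 1. We call the nonnegative multiples of this flow *electrical*. Conductances add in parallel. Two resistors of conductance $2g$ in series form a resistor of conductance $g$.

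The *fan* $Z_L$ is built from a path on vertices $0,\dots,L$. Direct each edge from its even endpoint to its odd endpoint. Then join $s$ to every even vertex and every odd vertex to $t$. The fan has depth 3, $2L+1$ edges, and $L$ paths. Consecutive paths share one edge, and other pairs share none. Path flows $j_1,\dots,j_L$ therefore give load 1 on every path when

$$j_{i-1}+3j_i+j_{i+1}=1,\qquad j_0=j_{L+1}=0.$$

With $\theta=(\sqrt5-3)/2\approx-0.382$, the solution is

$$j_i=\frac15\Big(1-\frac{\theta^i+\theta^{L+1-i}}{1+\theta^{L+1}}\Big).$$

It is positive because $2|\theta|<1-\theta^2$. Thus $Z_L$ is a resistor, and summing gives its conductance

$$\phi_L=\frac L5-\frac{2\theta}{5(1-\theta)}+\frac{2(1+\theta)}{5(1-\theta)}\cdot\frac{\theta^{L+1}}{1+\theta^{L+1}}\ \in\Big[\frac L5,\frac{L+1}5\Big].\tag{2}$$

For odd $L$, let $Z_+$ consist of $Z_L$ and $Z_{L+2}$ in parallel, and let $Z_-$ consist of two copies of $Z_{L+1}$ in parallel. Each has $4L+6$ edges. Their conductances are $\gamma_+=\phi_L+\phi_{L+2}$ and $\gamma_-=2\phi_{L+1}$.

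In $\gamma_+-\gamma_-$, the first two terms of (2) cancel, and three positive terms of order $|\theta|^L$ remain. Consequently,

$$\sigma_L=\frac{\gamma_+-\gamma_-}{\gamma_++\gamma_-}=\Theta\Big(\frac{|\theta|^L}{L}\Big),\qquad \Delta_L=\frac1{18}\Big(\frac1{\gamma_-}-\frac1{\gamma_+}\Big)=\Theta\Big(\frac{|\theta|^L}{L^2}\Big).\tag{3}$$

These two nearly equal resistors let an unweighted graph express an exponentially small number.

## IV. Saddle-Point ADMM for the Routing Game

Fix penalties $\rho_a,\rho_b>0$, and put $\rho=\min(\rho_a,\rho_b)$ and $D=\operatorname{diag}(\rho_aI,\rho_bI)$. Let $J(v)$ be the saddle point over $[0,1]^N\times[0,1]^N$ of

$$\Phi(x_a,x_b)+\frac{\rho_a}2\|x_a-v_a\|^2-\frac{\rho_b}2\|x_b-v_b\|^2 .$$

It is computed edge by edge. Let $\Pi$ project each player's vector onto $P$. Algorithm 2 of [1] reads

$$\begin{aligned}x^{k+1}&=J(z^k-D^{-1}\lambda^k),\\ z^{k+1}&=\Pi(x^{k+1}+D^{-1}\lambda^k),\\ \lambda^{k+1}&=\lambda^k+D(x^{k+1}-z^{k+1}).\end{aligned}\tag{4}$$

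In the *standard start*, $z_a^0$ and $z_b^0$ both equal the point of $P$ nearest to the uniform vector, as in [1]. The text of [1] leaves the initial multipliers unspecified, and we take $\lambda^0=0$.

The argument of [13] gives the following benchmark, which we prove in Appendix A.

**Proposition 1.** *On every graph, the average $\bar z^K=\frac1K\sum_{k<K}z^k$ from the standard start satisfies*

$$\operatorname{gap}(\bar z^K)\le\frac{2\rho_a+2\rho_b+9/\rho_a+1/\rho_b}{K}.$$

Thus a fixed accuracy takes a number of iterations independent of the graph. The next section concerns high accuracy.

## V. Lower Bounds for the Routing Game

### A. A Reduction from Linear Programming

Consider the problem of finding

$$y\in[0,1]^n\quad\text{with}\quad Ay=f.\tag{5}$$

Here $A$ and $f$ have integer entries of absolute value at most $W$, where $W\ge2$. The matrix $A$ has $S$ nonzero entries and no zero row or column. Linear programs with integer data and a known bound on the variables reduce to (5) by slack variables, scaling, and bisection on the objective.

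**Proposition 2 (Hardness for all algorithms).** *Given (5) and $\epsilon\in(0,1)$, one can construct a simple directed graph $G$ with*

$$N=O\big(S\log(SW)\log(SW/\epsilon)\big)$$

*edges and a tolerance $\epsilon'\ge(\epsilon/(SW))^{O(1)}$ with the following properties.*

1. *$G$ is the closure of an unweighted network of depth 9.*
2. *If (5) is feasible, then for every $\kappa\in[0,1]$, any $\epsilon'$-optimal $x_a\in P$ for $\Phi_\kappa$ can be decoded into $y\in[0,1]^n$ with $\|Ay-f\|_\infty\le\epsilon$.*

*The bound on $N$ also bounds the arithmetic operations needed for construction and decoding.*

Appendix B contains the proof. The graph consists of many overlapping Wheatstone bridges. The minimizer's flows on some bridges represent the variables. The other bridges are almost exactly balanced, so their loads test linear equations in those variables. The maximizer profits from any equation that is violated.

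The minimizer's part of a pair with gap at most $\epsilon'$ is $\epsilon'$-optimal. Suppose that some algorithm reaches gap $\epsilon'$ in (1) in time $N^\alpha\operatorname{polylog}(N/\epsilon')$, where $\alpha\ge1$. Then (5) can be solved to accuracy $\epsilon$, or declared infeasible when decoding fails, in time $S^\alpha\operatorname{polylog}(SW/\epsilon)$.

Each player's own problem is easy on these graphs. The maximizer's best response is a longest path in an acyclic graph. The minimizer's best response and the projection $\Pi$ are separable convex flow problems. The randomized algorithm of [2] solves these to additive error $\exp(-\log^C N)$ in time $N^{1+o(1)}$, for every constant $C$.

### B. An Exponential Stall of SP-ADMM

For odd $L$, take vertices $s,u,w,t$ and connect them as follows.

- From $s$ to $u$, and from $w$ to $t$, place a copy of $Z_-$.
- From $u$ to $t$, and from $s$ to $w$, place two stages in series. Each stage is two copies of $Z_+$ in parallel, so each connection has conductance $\gamma_+$.
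- From $u$ to $w$, place a path of three edges, with middle edge $e^*$.

Let $G_L$ be the closure of this network. It has $N=40L+63$ edges.

**Proposition 3 (Unconditional lower bound).** *On $G_L$, every saddle point of (1) has $x_b(e^*)=1/9$. Suppose that $\rho\ge1/L$ and $K\le\rho/(120\Delta_L)$. From the standard start, every convex combination $z_b$ of $z_b^0,\dots,z_b^{K-1}$ satisfies*

$$z_b(e^*)\le\frac1{18}\qquad\text{and}\qquad \operatorname{gap}(z_a,z_b)\ge\frac{\Delta_L}{18}\quad\text{for all }z_a\in P .$$

By (3), $K$ can be as large as $2^{\Omega(N)}$. The bound covers last, best, and averaged iterates. It also covers the certificate in [1] that selects the best iterate of each player separately.

**Corollary 1.** *Fix $\rho_a,\rho_b>0$ and use the standard start. The supremum of $\operatorname{gap}(\bar z^K)$ over all graphs is $\Theta(1/K)$, and this order is attained with $O(\log K)$ edges. None of the outputs in Proposition 3 satisfies a gap bound $\mathrm{poly}(N)/K^{1+\eta}$ with $\eta>0$, or an iteration bound $\mathrm{poly}(N,\log(1/\epsilon))$ for reaching gap $\epsilon$.*

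Both statements are proved in Appendix C.

## VI. Numerical Examples

Table I evaluates Proposition 3 for $\rho_a=\rho_b=1$, the penalties used for routing in [1]. The entries come from (2) and (3), rounded down, and are not measurements.

**Table I. Guaranteed stall on $G_L$**

| $L$ | Edges | Iterations with $z_b^k(e^*)\le1/18$ | Lower bound on the gap |
|---|---|---|---|
| 5 | 263 | $9.7\times10^{2}$ | $4.7\times10^{-7}$ |
| 11 | 503 | $1.1\times10^{6}$ | $4.0\times10^{-10}$ |
| 21 | 903 | $5.6\times10^{10}$ | $8.2\times10^{-15}$ |

The second graph is about as large as the largest instance in [1]. After a million iterations, the adversary still sends at most half of its flow over the bridge, although every equilibrium sends all of it there.

## VII. Conclusion

At high accuracy, an adversary turns unweighted quadratic routing into a problem as hard as bounded linear programming. For any fixed penalties, it can also stall SP-ADMM for exponentially many iterations.

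Two cases lie outside these results. Proposition 3 does not treat adaptive penalties or penalties below $1/L$, although Proposition 2 applies to such variants. Both bounds also use a payoff that is linear for the maximizer, so they do not contradict the suggestion in [1] of a linear rate for strongly convex–strongly concave objectives.

## Appendix A. Proof of Proposition 1

Write $\langle v,v'\rangle_D=v^\top Dv'$ and $\Psi(x,u)=\Phi(x_a,u_b)-\Phi(u_a,x_b)$. Adding the optimality conditions of the two players in the definition of $J$ gives

$$\Psi(Jv,u)\le\langle v-Jv,\ Jv-u\rangle_D\qquad\text{for all }u\in[0,1]^{2N}.\tag{6}$$

Since $\Psi$ is antisymmetric, adding two instances of (6) shows that $J$ is firmly nonexpansive in $\|\cdot\|_D$. So is $\Pi$. Hence $R=2J-I$ and $2\Pi-I$ are nonexpansive.

Let $w^k=z^k+D^{-1}\lambda^k$. By (4), $w^{k+1}=x^{k+1}+D^{-1}\lambda^k$. From the standard start, for all $k\ge0$,

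$$z^k=\Pi w^k,\qquad w^{k+1}=T(w^k),\qquad T(w)=\tfrac12w+\tfrac12R(2\Pi w-w).\tag{7}$$

The map $T$ is nonexpansive in $\|\cdot\|_D$.

Fix $u\in P\times P$. Put $d=w^k-w^{k+1}=z^k-x^{k+1}$ and $l=w^k-z^k$. The projection inequality gives $\langle l,z^k-u\rangle_D\ge0$. Together with (6), this yields

$$\Psi(x^{k+1},u)\le\langle d-l,x^{k+1}-u\rangle_D+\langle l,z^k-u\rangle_D=\langle d,w^{k+1}-u\rangle_D .$$

For any $\mu$, set $\hat w=u+D^{-1}\mu$. Then

$$\Psi(x^{k+1},u)+\mu^\top(x^{k+1}-z^k)\le\langle d,w^{k+1}-\hat w\rangle_D\le\tfrac12\|w^k-\hat w\|_D^2-\tfrac12\|w^{k+1}-\hat w\|_D^2 .$$

Let $\bar x$ be the average of $x^1,\dots,x^K$, and let $\bar z=\bar z^K$. Choose $\mu=(-2\bar z_a-u_b,\ u_a)$, which is minus the gradient of the convex function $\Psi(\cdot,u)$ at $\bar z$. Convexity and summation over $k<K$ give

$$\Psi(\bar z,u)\le\Psi(\bar x,u)+\mu^\top(\bar x-\bar z)\le\frac{\|z^0-u\|_D^2+\|D^{-1}\mu\|_D^2}{K}.$$

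Points of $P$ have norm at most 1 and pairwise squared distance at most 2. Maximizing over $u$ proves the claim. ∎

## Appendix B. Proof of Proposition 2

We state three lemmas, derive the proposition from them, and then prove them. Call a system $Cy'=\mathbf 1$ with $0\le y'\le\mathbf 1$ *normal* if $C$ has nonnegative integer entries and every column sum lies in $\{1,2,3,4\}$. Its *size* is the number of rows plus the number of columns.

**Lemma 1.** *In $O(S\log(SW))$ operations, one can either detect that (5) is infeasible or build a normal system of size $O(S\log(SW))$ that is feasible whenever (5) is. Any $0\le y'\le\mathbf 1$ with $\|Cy'-\mathbf 1\|_1\le\zeta$ has a designated subvector $y$ with $\|Ay-f\|_\infty\le(SW)^{O(1)}\zeta$.*

**Lemma 2.** *Let $0<\sigma\le1/6$ and $\tau=\sigma/100$. From a normal system one can build, in linear time, a network $H$ with $\nu$ internal vertices and $O(\nu)$ edges, where $\nu$ is linear in the size, and a flow value $\Gamma\in[\nu/5,\nu/4]$ such that:*

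1. *Every conductance has the form $(k+k'\sigma)/100$, with integers $1\le k\le100$ and $|k'|\le1$.*
2. *Certain edges are called bypasses. Every $s$–$t$ path has either three other edges, or one bypass and one other edge.*
3. *If the system is feasible, then for every $\kappa\in[0,1]$, any $\nu\tau^2$-optimal flow of value $\Gamma$ can be decoded in linear time into $0\le y'\le\mathbf 1$ with $\|Cy'-\mathbf 1\|_1\le10\nu\sigma$.*

**Lemma 3.** *Let $H'$ be obtained from a network $H$ by replacing each edge $e$ with a resistor of conductance $\gamma g_e$. For a flow $x$ on $H'$, let $\bar x_e$ be the total flow through the resistor that replaces $e$. If $x$ is $\epsilon$-optimal on $H'$, then $\bar x$ is $\gamma\epsilon$-optimal on $H$.*

### A. Derivation of the Proposition

Apply Lemma 1. If it detects infeasibility, return a cycle of length nine. Otherwise, choose $\zeta=\epsilon/(SW)^{O(1)}$ so that its final error is at most $\epsilon$.

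Let $L$ be the smallest odd integer with $\sigma_L\le\min\{1/6,\zeta/(10\nu)\}$. The number $\nu$ in Lemma 2 does not depend on $\sigma$, so this choice is well defined. By (3),

$$L=O(\log(SW/\epsilon))\qquad\text{and}\qquad \sigma_L\ge(\epsilon/(SW))^{O(1)}.$$

Build $H$ with $\sigma=\sigma_L$, and put $\gamma=100(\gamma_++\gamma_-)$. Placing $k+k'$ copies of $Z_+$ and $k-k'$ copies of $Z_-$ in parallel gives a resistor of depth 3 and conductance $\gamma(k+k'\sigma)/100$. Use this resistor for each edge that is not a bypass. For a bypass, double the number of copies and put two such stages in series. The conductance is the same and the depth is 6.

The resulting network is simple and unweighted, has depth 9, and has $O(\nu L)$ edges. Let $G$ be its closure, and set

$$\epsilon'=\frac{\nu\tau^2}{\gamma(9\Gamma)^2}\ge(\epsilon/(SW))^{O(1)}.$$

The payoff is homogeneous of degree two. If $x_a\in P$ is $\epsilon'$-optimal, then $9\Gamma x_a$ is $(\nu\tau^2/\gamma)$-optimal among flows of value $\Gamma$. Applying Lemmas 3, 2, and 1 in turn decodes it into the required $y$. The construction and decoding take $O(\nu L)$ operations. ∎

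### B. Proof of Lemma 1

Let $y_{ij}=y_j$ if $A_{ij}>0$, and $y_{ij}=1-y_j$ if $A_{ij}<0$. Row $i$ becomes $\sum_j|A_{ij}|y_{ij}=f_i'$, where

$$f_i'=f_i+\sum_{j:A_{ij}<0}|A_{ij}|.$$

If some $f'_i<0$, then (5) is infeasible. Otherwise, put $r=\lceil\log_2(2SW)\rceil$ and write the row as

$$\sum_j 2^{-r}|A_{ij}|\,y_{ij}+(1-2^{-r}f_i')\cdot1=1.\tag{8}$$

Each coefficient is a sum of distinct powers $2^{-l}$ with $0\le l\le r$. We represent the terms by new variables.

- **Copies.** If column $j$ has $n_j$ nonzero entries, form a chain of $2n_j$ variables that starts with $y_j$ and in which consecutive variables sum to 1. Assign a different member of the chain to each $y_{ij}$.
- **Constants.** For each row, add a variable with the equation $v=1$, and assign it to the constant term of (8).
- **Halving.** From each assigned variable $v_0$, start a chain $v_l+\bar v_l=1$, $\bar v_l+2v_{l+1}=1$ for $0\le l<r$. It forces $v_l=2^{-l}v_0$.

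Equation (8) now says that a sum of at most $(S+1)(r+1)$ distinct variables equals 1. Every column sum is between 1 and 4, the size is $O(Sr)$, and a solution of (5) extends to a solution in the unit box.

Conversely, suppose the total residual is at most $\zeta$. Each step along a chain multiplies the previous error by at most 1 and adds at most the residual of a new equation. Every variable is therefore within $\zeta$ of the value prescribed by $y$. Thus

$$\|Ay-f\|_\infty\le2^r\big((S+1)(r+1)+1\big)\zeta .\qquad∎$$

### C. Proof of Lemma 2

**Step 1: Bridge networks.** Take a simple bipartite graph with sides $V_1,V_2$, and numbers $h_v\in(0,1)$. Direct its edges from $V_1$ to $V_2$, give them conductance 1, and call them *bridges*. Give each vertex $v$ a *main edge* of conductance $h_v$ and a *bypass* of conductance $1-h_v$:

- For $v\in V_1$, the main edge is $s\to v$ and the bypass is $v\to t$.
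- For $v\in V_2$, the main edge is $v\to t$ and the bypass is $s\to v$.

There is one $s$–$t$ path for each bridge and one for each vertex. This gives part 2.

Let $B$ be the unsigned vertex–bridge incidence matrix, and define

$$M=I+B^\top B,\qquad \pi_v=h_v(1-h_v),\qquad \Gamma=\sum_v\pi_v,\qquad c_{uw}=h_u+h_w-1 .$$

For a flow $x$, let $p$ be its vector of bridge flows, let $\ell=Bp$, and let $1+\delta_v$ be the load of the path of vertex $v$. Conservation at $v$ shows that its bypass and main edge carry, respectively,

$$(1-h_v)\big(h_v(1+\delta_v)-\ell_v\big)\qquad\text{and}\qquad h_v\big((1-h_v)(1+\delta_v)+\ell_v\big).\tag{9}$$

The value of $x$ is the sum of its bypass and bridge flows, which equals $\Gamma+\pi^\top\delta+c^\top p$. Flows of value $\Gamma$ therefore correspond exactly to pairs $(\delta,p)$ with

$$\pi^\top\delta=-c^\top p,\qquad p\ge0,\qquad (Bp)_v\le h_v(1+\delta_v)\ \text{ for all }v.\tag{10}$$

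Let $x'$ correspond to $(\delta',q)$. By (9), the main edge and bypass of $v$ together contribute

$$\pi_v(1+\delta_v)(1+\delta'_v)+(Bp)_v(Bq)_v$$

to $\langle x,x'\rangle$. The bridges contribute $p^\top q$. Using (10), we obtain

$$\begin{aligned}\Phi_\kappa(x,x')={}&(1+\kappa)\Gamma-(1+2\kappa)c^\top p-c^\top q\\&+\sum_v\pi_v\delta_v(\kappa\delta_v+\delta_v')+p^\top M(\kappa p+q).\end{aligned}\tag{11}$$

**Step 2: The encoding.** Put $\omega=1/100$, so that $\tau\le\omega/6$. Let $d_j$ be the sum of column $j$ of $C$. Regard the entry $C_{ij}$ as $C_{ij}$ separate *occurrences* $o$, each with row $i(o)=i$ and column $j(o)=j$. Use the following vertices.

| Vertex | One for each | Side | $h_v$ |
|---|---|---|---|
| $u_j$ | column | $V_1$ | $\frac12+d_j\omega-\tau$ |
| $w_j$ | column | $V_2$ | $\frac12+\tau$ |
| $u_o$ | occurrence | $V_1$ | $\frac12$ |
| $u'_i$ | row | $V_1$ | $\frac12-2\omega+\tau$ |
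| $w'_i$ | row | $V_2$ | $\frac12+2\omega$ |

The set $E_1$ of *variable bridges* consists of $X_j=u_jw_j$ and $Y_o=u_ow'_{i(o)}$. The set $E_2$ of *test bridges* consists of $u_ow_{j(o)}$ and $u'_iw'_i$.

Part 1 is immediate. Also $|E_1|,|E_2|\le\nu$ and $h_v\in[0.48,0.54]$, so $\Gamma\in[\nu/5,\nu/4]$.

Split vectors as $p=(p_1,p_2)$ according to $E_1,E_2$. Let $Q$ be the block of $M$ with rows $E_2$ and columns $E_1$. The system $Q\xi=\mathbf 1$ reads

$$\xi(X_{j(o)})+\xi(Y_o)=1\ \text{ for all }o,\qquad \sum_{o:\,i(o)=i}\xi(Y_o)=1\ \text{ for all }i.\tag{12}$$

The table gives $c(X_j)=d_j\omega$, $c(Y_o)=2\omega$, and $c=\tau$ on test bridges. In other words,

$$c_1=\omega Q^\top\mathbf 1,\qquad c_2=\tau\mathbf 1.\tag{13}$$

Set $\eta=(1+2\kappa)\omega$ and $F_0=(1+\kappa)\Gamma-\eta\tau|E_2|$.

**Step 3: Violations are penalized.** We show that every flow $x$ of value $\Gamma$ satisfies

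$$F(x)\ge F_0+\frac\omega2\|r\|_1,\qquad\text{where } r=Qp_1-\tau\mathbf 1.\tag{14}$$

Let the maximizer choose

$$q_1=0,\qquad q_2=\eta\mathbf 1+\frac\omega2\operatorname{sign}(r),\qquad \delta'_v=-\frac{c^\top q}{\Gamma}\ \text{ for all }v.$$

The entries of $q_2$ lie in $[\omega/2,7\omega/2]$, and hence $-\tau\le\delta'_v\le0$. Each vertex meets at most four test bridges, so $(Bq)_v\le0.14\le h_v(1+\delta'_v)$. Thus $(\delta',q)$ satisfies (10).

In the second line of (11), the terms multiplied by $\kappa$ are nonnegative. So is

$$\sum_v\pi_v\delta_v\delta_v'=\frac{(c^\top p)(c^\top q)}{\Gamma}.$$

Since $M\ge I$ entrywise, $p^\top Mq\ge q_2^\top Qp_1+q_2^\top p_2$. Since $q_2\ge3\tau\mathbf 1$, we also have $q_2^\top p_2\ge(1+2\kappa)c_2^\top p_2$. With (13), these inequalities give

$$\Phi_\kappa(x,x')\ge(1+\kappa)\Gamma-\eta\mathbf 1^\top Qp_1+q_2^\top r=F_0+(q_2-\eta\mathbf 1)^\top r,$$

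which proves (14).

**Step 4: A solution gives a good strategy.** We show that feasibility of the normal system implies

$$\min F\le F_0+4\nu\tau^2.\tag{15}$$

Given a solution $y'$, put $\xi(X_j)=1-y'_j$ and $\xi(Y_o)=y'_{j(o)}$. Then $0\le\xi\le\mathbf 1$ and $Q\xi=\mathbf 1$. Let the minimizer choose

$$p_1=\tau\xi,\qquad p_2=0,\qquad \delta_v=\delta_0:=-\frac{\omega\tau|E_2|}{\Gamma}\in[-\tau,0].$$

By (13), $c^\top p=\omega\tau|E_2|$. Also $Bp\le\tau\mathbf 1$. Hence (10) holds. For any response $(\delta',q)$, formula (11) becomes

$$\Phi_\kappa(x,x')=F_0+\kappa\big(\Gamma\delta_0^2+p^\top Mp\big)+q^\top\big(Mp-(1+\delta_0)c\big).$$

On a variable bridge, $(Mp)_e\le3\tau\le\omega/2\le(1+\delta_0)c_e$. On a test bridge, $(Mp)_e-(1+\delta_0)c_e=-\delta_0\tau\le\tau^2$.

Each path uses at most one bridge, so $\mathbf 1^\top q\le\Gamma$, and the last term is at most $\nu\tau^2/4$. Finally, $\Gamma\delta_0^2\le\nu\tau^2/4$ and $p^\top Mp\le3\nu\tau^2$. This proves (15).

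**Step 5: Decoding.** Suppose the system is feasible and $x$ is $\nu\tau^2$-optimal. Put $\xi=p_1/\tau$. By (14) and (15),

$$\|Q\xi-\mathbf 1\|_1\le\frac{10\nu\tau}{\omega}=10\nu\sigma .$$

Set $y'_j=\max\{0,1-\xi(X_j)\}\in[0,1]$. Because $\xi(Y_o)\ge0$,

$$|y'_{j(o)}-\xi(Y_o)|\le|1-\xi(X_{j(o)})-\xi(Y_o)|.$$

Summing over occurrences and using (12) gives $\|Cy'-\mathbf 1\|_1\le\|Q\xi-\mathbf 1\|_1$. This proves part 3. ∎

### D. Proof of Lemma 3

For a flow $v$ on $H$, let $\hat v$ route the amount $v_e$ electrically through the resistor that replaces $e$. Every path through that resistor then has load $v_e/(\gamma g_e)$. Decomposing $x$ into paths within each resistor gives

$$\langle x,\hat v\rangle_{H'}=\frac{\langle\bar x,v\rangle_H}{\gamma}\qquad\text{for all flows }x\text{ on }H'.\tag{16}$$

Taking $v=\bar x$ and expanding $\|x-\hat v\|^2\ge0$ yields $\langle x,x\rangle_{H'}\ge\langle\bar x,\bar x\rangle_H/\gamma$. Restricting the maximizer on $H'$ to flows of the form $\hat v$ then gives

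$$F_{H'}(x)\ge F_H(\bar x)/\gamma.$$

Identity (16) also gives $F_{H'}(\hat v)=F_H(v)/\gamma$. Hence $\min F_{H'}=\min F_H/\gamma$, and the claim follows. ∎

## Appendix C. Proofs of Proposition 3 and Corollary 1

### A. The Saddle Points

Write $\Delta=\Delta_L$. Let $m\in P$ send $1/18$ along each of the routes $s,u,t$ and $s,w,t$, electrically within every resistor. Under $m$, a path that avoids $e^*$ has load $\Lambda=(1/\gamma_-+1/\gamma_+)/18$. A path through $e^*$ has load $\Lambda+\Delta$. Thus

$$m^\top x=\Lambda/9+\Delta\,x(e^*)\qquad\text{for all }x\in P.\tag{17}$$

Since $m(e^*)=0$, we have $m^\top(x-m)\ge0$ on $P$, so $m$ is the point of least norm in $P$. As $\mathbf 1^\top x=1$ on $P$, it is also the point nearest to the uniform vector. The standard start is therefore $z^0=\bar m:=(m,m)$.

Let $x^\circ\in P$ send $1/9$ along $s,u,w,t$, again electrically. Under $x^\circ$, all paths that avoid $e^*$ have the same load, and all other paths have a larger one. Hence $m$ minimizes both $\|x\|^2$ and $x^\top x^\circ$ on $P$. It follows that

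$$\operatorname{gap}(z)\ge\Phi(z_a,x^\circ)-\Phi(m,z_b)\ge m^\top(x^\circ-z_b)=\Delta\big(\tfrac19-z_b(e^*)\big).\tag{18}$$

Every point of $P$ has $x(e^*)\le1/9$, so every saddle point has $x_b(e^*)=1/9$. By (18), it remains to prove that $z_b^k(e^*)\le1/18$ for $k<K$.

### B. A Scalar Reference Trajectory

Let $J_0$ be the analogue of $J$ for a single edge, with the box replaced by $[0,\infty)^2$. It is positively homogeneous and firmly nonexpansive in the norm $\|\chi\|_D^2=\rho_a\chi_a^2+\rho_b\chi_b^2$. Define a sequence in $\mathbb R^2$ by

$$\chi^0=\mathbf 1,\qquad \chi^{k+1}=\tfrac12\chi^k+\tfrac12(2J_0-I)(2\cdot\mathbf 1-\chi^k).$$

The point $\chi^*=(1-3/\rho_a,\ 1+1/\rho_b)$ satisfies $J_0(2\cdot\mathbf 1-\chi^*)=\mathbf 1$, as the two first-order conditions show. It is therefore a fixed point of this nonexpansive iteration. Put

$$d_0=\|\mathbf 1-\chi^*\|_D=\sqrt{9/\rho_a+1/\rho_b}\le\sqrt{10/\rho}.$$

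Then $\|\chi^k-\chi^*\|_D\le d_0$ for all $k$, and so

$$\|\chi^k-\mathbf 1\|_D\le2d_0,\qquad \|J_0(2\cdot\mathbf 1-\chi^k)-\mathbf 1\|_D\le d_0.\tag{19}$$

In particular, both entries of $J_0(2\cdot\mathbf 1-\chi^k)$ are at most $1+\sqrt{10}/\rho\le1+\sqrt{10}L$.

The flow of $m$ on an edge of a resistor is at most the load across that resistor. By (2),

$$\|m\|_\infty\le\frac1{18\gamma_-}\le\frac5{36(L+1)}.$$

Hence $m_eJ_0(2\cdot\mathbf 1-\chi^k)$ lies in $[0,1]^2$ for every edge $e$. By homogeneity, it is the output of $J$ on that edge for the input $m_e(2\cdot\mathbf 1-\chi^k)$. The vectors $\tilde w^k=(\chi_a^km,\chi_b^km)$ therefore satisfy

$$\tilde w^0=w^0,\qquad \tilde w^{k+1}=\tfrac12\tilde w^k+\tfrac12R(2\bar m-\tilde w^k).\tag{20}$$

### C. Comparison with SP-ADMM

Let $\mathbf e$ be the unit vector of the edge $e^*$. By (17), the vector $m-\Delta\mathbf e$ is orthogonal to $P-P$. For every real $\alpha$, the point $m+(\alpha-1)(m-\Delta\mathbf e)$ thus projects onto $m$. Its distance from $\alpha m$ is $|\alpha-1|\Delta$. With (19), this gives

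$$\|\Pi\tilde w^k-\bar m\|_D\le\Delta\|\chi^k-\mathbf 1\|_D\le2d_0\Delta .$$

Comparing (7) with (20), and using that $R$ is nonexpansive, we get $\|T(\tilde w^k)-\tilde w^{k+1}\|_D\le2d_0\Delta$. Since $T$ is nonexpansive, induction yields $\|w^k-\tilde w^k\|_D\le2kd_0\Delta$. Therefore

$$\|z^k-\bar m\|_D\le2(k+1)d_0\Delta.$$

For $k<K\le\rho/(120\Delta)$, we conclude that

$$z_b^k(e^*)\le\frac{2(k+1)d_0\Delta}{\sqrt\rho}\le\frac{2\sqrt{10}\,K\Delta}{\rho}\le\frac{2\sqrt{10}}{120}<\frac1{18}.$$

This bound passes to convex combinations, and (18) completes the proof of Proposition 3. ∎

### D. Proof of Corollary 1

Given $K$, let $L$ be the smallest odd integer with $L\ge1/\rho$ and $\Delta_L\le\rho/(120K)$. By (3), $L=O(\log K)$.

For large $K$, minimality gives $\Delta_{L-2}>\rho/(120K)$. The ratio $\Delta_L/\Delta_{L-2}$ is bounded below by a positive constant, again by (3). Hence $\Delta_L=\Omega(1/K)$.

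Proposition 3 now gives a gap of $\Omega(1/K)$ on a graph with $O(\log K)$ edges, and Proposition 1 gives the matching upper bound for averages. On these instances, both $N$ and $\log(1/\Delta_L)$ are $O(\log K)$. This excludes the two remaining bounds in the statement. ∎
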